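# Almost self-proximal distances are almost Bregman on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez, Correa and Maréchal proved that regular self-proximal distances and regular induced proximal distances are Bregman. We prove a stable form of these results, with no regularity beyond the definition of a proximal distance. Suppose that the defining inequality holds up to an additive error $\varepsilon$ near a compact convex subset of the open domain. Then, on that subset, the distance is uniformly within $O(\sqrt\varepsilon\,\log^{5/2}(1/\varepsilon))$ of a Bregman distance. The constant depends on a bound for the distance and on the relative width of the neighborhood, but not on the dimension. The exponent $1/2$ is optimal, and the logarithm disappears when the distance is Lipschitz in its second variable.

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $f$ be a closed proper convex function. The Interior Proximal Algorithm minimizes $f$ over $\overline C$ through the iteration

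$$x^{k+1}\in\operatorname{Argmin}\{\lambda_kf(x)+d(x,x^k)\mid x\in\overline C\},\tag{1}$$

where $\lambda_k>0$ and $d$ is a proximal distance. Its analysis by Auslender and Teboulle [3] calls for an *induced proximal distance*: a function $H\ge0$, vanishing on the diagonal, such that

$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)\qquad(a,b,c\in C).\tag{2}$$

If $H=d$ is admissible, $d$ is called *self-proximal*. Bregman distances have this property, by the three point identity of Chen and Teboulle [6].

Alvarez, Correa and Maréchal [2] proved two converses. A self-proximal $d$ is Bregman if it is $C^1$ and $d(\cdot,y)$ is $C^2$ [2, Corollary 3.1]. An induced $H$ is Bregman if $d$ is $C^4$ and $H(x,\cdot)$ is $C^1$ [2, Theorem 3.2]. A counterpart for Riemannian metrics appears in [1, Theorem 3.1], and other characterizations of Bregman distances are given in [5, 7]. All these results assume an exact relation.

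We ask whether the conclusions of [2] are stable, in the spirit of Hyers and Ulam [8]. Thus we replace (2) with

$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)+\varepsilon.\tag{3}$$

The proofs in [2] differentiate (2) at $b=a$, where equality holds, and so they do not apply when $\varepsilon>0$. We know of no earlier quantitative result on this question.

Our main result concerns an arbitrary proximal distance $d$. Assume that (3) and the bounds $0\le H\le M$ hold on the closed $\rho$-neighborhood of a compact convex set $K$, that this neighborhood lies in $C$, that $H$ vanishes on the diagonal, and that $0<\varepsilon\le M$. We construct a smooth strictly convex $h$ whose Bregman distance satisfies

$$\sup_{K\times K}|H-D_h|\le\kappa\sqrt{M\varepsilon}\,\log^{5/2}(eM/\varepsilon),$$

where $\kappa$ depends only on $\operatorname{diam}K/\rho$. Smooth examples show that the order $\sqrt\varepsilon$ cannot be improved. If the functions $H(x,\cdot)$ are uniformly Lipschitz, we obtain exactly this order. We do not know whether a logarithm is needed in general.

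The proof borrows two ideas: Rockafellar's construction of convex functions from chains [9, Theorem 24.8], and the use of stationary Markov chains as dual objects, which goes back to Ball's work on Lipschitz extension [4].

Section 2 contains the definitions and approximates $H$ by a Bregman expression built on $\varepsilon$-subgradients. In Section 3 we replace these by true gradients, recover the conclusions of [2] without their regularity assumptions, and prove that the exponent is optimal.

## 2 Approximately induced proximal distances

We write $|\cdot|$ for the Euclidean norm and $K_\rho=\{x\mid\operatorname{dist}(x,K)\le\rho\}$.

**Definition 2.1** [3, Definition 2.1] *A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a **proximal distance** on $C$, written $d\in\mathcal D(C)$, if the following holds for every $y\in C$. The function $d(\cdot,y)$ is proper, lower semicontinuous, convex, level bounded and $C^1$ on $C$; its domain lies in $\overline C$; the domain of its subdifferential lies in $C$; and $d(y,y)=0$.*

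No condition, not even measurability, is placed on $d(x,\cdot)$.

**Definition 2.2** *Let $d\in\mathcal D(C)$ and $U\subset C$. A function $H:U\times U\to\mathbb R_+$ is **$\varepsilon$-induced** to $d$ on $U$ if it vanishes on the diagonal and satisfies (3) for all $a,b,c\in U$. If $H=d$ qualifies, $d$ is **$\varepsilon$-self-proximal** on $U$.*

This notion suffices for an approximate version of the analysis in [3]. Take $U=C$, and iterates of (1) in $C$ with $-\nabla_1d(x^{k+1},x^k)\in\lambda_k\partial f(x^{k+1})$. The values $f(x^k)$ do not increase, so summing (3) gives

$$f(x^N)-f(x)\le\frac{H(x,x^0)+N\varepsilon}{\lambda_0+\dots+\lambda_{N-1}}\qquad(x\in C\cap\operatorname{dom}f).$$

Until the end of the proof of Theorem 3.1, we make the following assumption.

**(A)** *$d\in\mathcal D(C)$; $K$ is nonempty, compact and convex; $\rho>0$ and $K_\rho\subset C$; $H$ is $\varepsilon$-induced to $d$ on $K_\rho$; $H\le M$; and $0<\varepsilon\le M$.*

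After a translation, a dilation and a division by $M$, we may suppose that $0\in K$, $\rho=2$ and $M=1$. The auxiliary results are stated in this normalization. Set

$$V=K_1,\qquad U=K_2,\qquad L=\log(e/\varepsilon),\qquad\eta=\varepsilon L.$$

Then $L\ge1$ and $\varepsilon\le\eta\le1$. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\operatorname{diam}K$.

Let $\|\cdot\|$ denote the supremum norm on $U$. Since $U$ contains the closed unit ball about each point of $V$, every affine function $A$ satisfies $|\nabla A|\le\|A\|$. If $A\ge0$ on $U$, then $|\nabla A|\le A(y)$ for $y\in V$. Therefore

$$A\text{ affine},\quad A\ge0\text{ on }U,\quad y\in V\quad\Longrightarrow\quad\|A\|\lesssim A(y).\tag{4}$$

For $a,b\in V$, put $H_a=H(\cdot,a)$ and

$$g(b,a)=\nabla_1d(b,a),\qquad\ell_{b,a}(x)=\langle x-b,g(b,a)\rangle,\qquad q(b,a)=\langle b-a,g(b,a)\rangle.$$

The convex function $d(\cdot,a)$ is minimal at $a$, so $g(a,a)=0$ and $q\ge0$. Inequality (3) gives

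$$\ell_{b,a}-\varepsilon\le H_a-H_b\quad\text{on }U,\tag{5}$$

and in particular $|g(b,a)|\le2$. Along a finite sequence, or *chain*, $y_0,y_1,\dots$ in $V$, we abbreviate $\ell_k=\ell_{y_{k+1},y_k}$ and $q_k=q(y_{k+1},y_k)$. Finally, $\nu(b,a)$ denotes the distance in $\|\cdot\|$ from $H_a-H_b$ to the affine functions.

**Proposition 2.1** *For $a,b\in V$, we have $\nu(b,a)\lesssim\sqrt\varepsilon$ and*

$$\|H_a-H_b-\ell_{b,a}\|\lesssim q(b,a)+\varepsilon.\tag{6}$$

*Moreover, there is $\tau>0$, depending on all the data, such that*

$$a,b\in V,\quad|a-b|\le\tau\quad\Longrightarrow\quad\|H_a-H_b\|\lesssim\varepsilon.\tag{7}$$

**Proof.** Applying (5) in both orders gives

$$\ell_{b,a}-\varepsilon\le H_a-H_b\le\varepsilon-\ell_{a,b}.$$

The difference of the outer terms is affine, nonnegative on $U$, and equal to $q(b,a)+2\varepsilon$ at $a$. Thus (4) implies (6).

For $a\ne b$, take $y_k=a+\frac km(b-a)$, $0\le k\le m$, and $c=b+(b-a)/|b-a|\in U$. Since $q_k\ge0$, we have $\ell_k(c)\ge mq_k/|b-a|$. Summing (5) at $c$ yields

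$$\sum_{k<m}q_k\le\frac{|b-a|}{m}\big(H(c,a)+m\varepsilon\big).$$

Summing (6) now gives

$$\nu(b,a)\lesssim\frac{H(c,a)}m+m\varepsilon.\tag{8}$$

The choice $m=\lceil\varepsilon^{-1/2}\rceil$ proves the bound on $\nu$.

For fixed $a$, we have $g(b,a)\to0$ as $b\to a$. By (6), $\|H_a-H_b\|\lesssim\varepsilon$ for $b$ in some neighborhood of $a$ in $V$. A Lebesgue number for this cover of $V$ gives (7). □

We next construct a convex function from $H$.

**Theorem 2.1** *There are affine functions $A_y$, $y\in V$, with gradients $p(y)$ satisfying $|p(y)|\lesssim1$, such that the functions*

$$u=\sup_{y\in V}A_y,\qquad G(x,y)=u(x)-A_y(x)\ge0$$

*have the following properties for all $x,y\in V$:*

1. *$G(y,y)\le\varepsilon$. In particular, $p(y)$ is an $\varepsilon$-subgradient of $u$ at $y$.*
2. *Every chain $y=y_0,\dots,y_m=x$ in $V$ satisfies $\sum_{k<m}\ell_k(x)\le G(x,y)+m\varepsilon$.*
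3. *$\|H_y-H_x-(A_x-A_y)\|\lesssim\sqrt\varepsilon$.*
4. *$|H(x,y)-G(x,y)|\lesssim\sqrt\varepsilon$.*

*The function $u$ is convex and $O(1)$-Lipschitz on $\mathbb R^n$.*

**Proof.** Let $\mathcal A_y$ be the set of affine minorants of $H_0-H_y$ on $U$. It contains the constant $-1$. By (4) applied to $1-A$, its members with $A(y)\ge-1$ satisfy $\|A\|\lesssim1$, and so form a compact set. Choose $A_y\in\mathcal A_y$ with the largest possible value at $y$. The assertions on $p$ and $u$ follow.

For a chain from $y$ to $x$, (5) shows that $A_y+\sum_{k<m}\ell_k-m\varepsilon$ belongs to $\mathcal A_x$. Hence

$$A_y(x)+\sum_{k<m}\ell_k(x)-m\varepsilon\le A_x(x)\le u(x),$$

which is item 2. For $m=1$, the first inequality reads $A_y(x)\le A_x(x)+\varepsilon$. Taking the supremum over $y$ gives item 1.

Let $A$ be affine with $\|H_0-H_y-A\|=\nu:=\nu(y,0)$. Then $A-\nu\in\mathcal A_y$. So $A+\nu-A_y$ is nonnegative on $U$ and at most $2\nu$ at $y$. By (4) and Proposition 2.1,

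$$\|H_0-H_y-A_y\|\lesssim\sqrt\varepsilon.$$

This implies item 3. Evaluating item 3 at $x$ and using item 1 gives item 4. □

**Remark 2.1** Let $a,x\in V$, $x_s=a+s(x-a)$ and $t=\sqrt\varepsilon$. By item 1,

$$\langle p(x_s),x-a\rangle\le\frac{u(x_{s+t})-u(x_s)+\varepsilon}{t}\qquad(0\le s\le1).$$

As $u$ is Lipschitz, every integrable $\phi$ with $\phi(s)\le\langle p(x_s),x-a\rangle+\delta$ on $[0,1]$ satisfies

$$\int_0^1\phi(s)\,ds\le u(x)-u(a)+\delta+O(\sqrt\varepsilon).\tag{9}$$

We will need finer estimates when $G$ is small. For $0<\theta\le1$, put $m=\lceil2L/\theta\rceil$. The *$\theta$-chain from $y$ to $z$* is

$$y_k=z+(1+\theta)^{-k}(y-z)\quad(0\le k\le m),\qquad y_{m+1}=z.$$

It satisfies

$$y_{k+1}-y_k=\theta(z-y_{k+1})\quad(k<m),\qquad|z-y_m|\le\varepsilon|z-y|,\qquad m\le3L/\theta.\tag{10}$$

**Proposition 2.2** *For $a,x\in V$,*

$$\nu(x,a)\lesssim\sqrt{\eta\,(G(x,a)+\eta)},\tag{11}$$

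$$\|H_a-H_x-\ell_{x,a}\|\lesssim G(x,a)+\eta.\tag{12}$$

**Proof.** Put $Q=G(x,a)+\eta$ and $\theta=\sqrt{\eta/Q}$. Along the $\theta$-chain from $a$ to $x$, let $A=\sum_{k=0}^m\ell_k$. We have $m\varepsilon\lesssim\sqrt{\eta Q}\le Q$, so item 2 of Theorem 2.1 gives $A(x)\lesssim Q$.

By (10), $q_k=\theta\ell_k(x)$ for $k<m$, while $q_m\lesssim\varepsilon$ and $\ell_m(x)=0$. Summing (6), we obtain

$$E:=\|H_a-H_x-A\|\lesssim\theta Q+m\varepsilon\lesssim\sqrt{\eta Q}.$$

This is (11). By (5), the affine function $A+E+\varepsilon-\ell_{x,a}$ is nonnegative on $U$. Its value at $x$ is $O(Q)$, so (4) gives (12). □

## 3 Bregman distances

**Definition 3.1** *For a convex function $h$ that is differentiable at $y$, the **Bregman distance** with kernel $h$ is*

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$

It satisfies the three point identity [6]:

$$D_h(c,a)=D_h(b,a)+D_h(c,b)+\langle\nabla h(b)-\nabla h(a),c-b\rangle.\tag{13}$$

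**Remark 3.1** Theorem 2.1 does not yet place $H$ near a Bregman distance, because an $\varepsilon$-subgradient may be far from the gradient. For instance, $-1$ is an $\varepsilon$-subgradient of the absolute value at $\varepsilon/2$. We must show that $p$ is uniformly close to the gradient of some convex function.

The first step is an approximate version of (13). Fix a Borel map $\sigma:V\to V$ with finitely many values and $|\sigma(y)-y|\le\tau$. For each pair of its values, choose a best affine approximation of $H_{\sigma(a)}-H_{\sigma(x)}$ on $U$, and call its gradient $P(x,a)$. Then $P$ is Borel and, by (7),

$$|P(x,a)-\nabla A|\lesssim\|H_a-H_x-A\|+\varepsilon\quad\text{for every affine }A.\tag{14}$$

Theorem 2.1 and (12) therefore give

$$|P(x,a)-p(x)+p(a)|\lesssim\sqrt\varepsilon,\tag{15}$$

$$|P(x,a)-g(x,a)|\lesssim G(x,a)+\eta.\tag{16}$$

Define

$$I(x,a)=\int_0^1\langle P(a+s(x-a),a),x-a\rangle\,ds.$$

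Since $G(\cdot,a)$ is convex and $G(a,a)\le\varepsilon$, integration of (16) yields

$$|I(x,a)-d(x,a)|\lesssim|x-a|\,(G(x,a)+\eta).\tag{17}$$

**Proposition 3.1** *Let $a,b,c\in V$, $r=|b-a|+|c-a|$ and $Q=G(b,a)+G(c,a)+\eta$. Then*

$$\big|I(b,a)+I(c,b)+\langle P(b,a),c-b\rangle-I(c,a)\big|\lesssim L\,r\sqrt{\eta Q}.\tag{18}$$

**Proof.** Let $\Delta$ be the possibly degenerate triangle with vertices $a,b,c$. By convexity, $0\le G(\cdot,a)\le Q$ on $\Delta$.

*Step 1: reduction to a circulation.* Let $(e_i)$ be an orthonormal basis of $W=\operatorname{span}\{b-a,c-a\}$. It has at most two elements, and they lie in $U$. Set

$$w(y)=\sum_i\big(H(0,\sigma(y))-H(e_i,\sigma(y))\big)e_i.$$

Write $\Pi$ for the orthogonal projection onto $W$. By (7),

$$|w(x)-w(y)-\Pi\nabla A|\lesssim\|H_y-H_x-A\|+\varepsilon\quad\text{for every affine }A.\tag{19}$$

For $x,y\in\Delta$, (11) gives $\nu(x,y)\le\nu(x,a)+\nu(y,a)\lesssim\sqrt{\eta Q}$. Hence, by (14) and (19),

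$$\Pi P(x,y)=w(x)-w(y)+O(\sqrt{\eta Q}).$$

Substitute this into (18). The terms containing $w(a)$ and $w(b)$ cancel. Up to $O(r\sqrt{\eta Q})$, what remains is the circulation $\oint\langle w,dx\rangle$ along $a\to b\to c\to a$.

*Step 2: a grid.* Put $\theta=\sqrt{\eta/Q}$ and $m=\lceil2L/\theta\rceil$. Since $\eta\le Q\lesssim1$, we have $\varepsilon\lesssim\theta\le1$. Subdivide $[0,1]$ by the $\theta$-chains from $1/2$ to $0$ and to $1$. Map the resulting product grid into $\Delta$ by

$$X(s,t)=a+s(b-a)+st(c-b).$$

The grid lines become $O(m)$ segments of length at most $r$. Each cell has perimeter $O(r\theta)$, and the perimeters add up to $O(rm)$. The circulation around $\Delta$ is the sum of the circulations around the cells.

Give an edge $[x,y]$ of the grid the weight

$$S(x,y)=G(x,y)+G(y,x)\le\langle p(x)-p(y),x-y\rangle+2\varepsilon.$$

Consider a grid line with endpoints $z,z'$ and midpoint $y_0$, and its $\theta$-chain $(y_k)$ from $y_0$ to $z$. The definition of $G$ gives

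$$\langle p(y_{k+1})-p(y_k),z-y_{k+1}\rangle=G(z,y_k)-G(z,y_{k+1})-G(y_{k+1},y_k)+G(y_{k+1},y_{k+1}).$$

By (10), it follows for $k<m$ that

$$S(y_k,y_{k+1})\le\theta\big(G(z,y_k)-G(z,y_{k+1})\big)+3\varepsilon.$$

The last edge has weight $O(\varepsilon)$ because $p$ is bounded. So this half of the line has weight at most $\theta G(z,y_0)+O(m\varepsilon)$, and the other half obeys the same bound with $z'$. Furthermore,

$$G(z,y_0)+G(z',y_0)\le u(z)+u(z')-2u(y_0)+2\varepsilon\le G(z,a)+G(z',a)+2\varepsilon\le4Q.$$

The total weight of the grid is therefore $O(m(\theta Q+m\varepsilon))$.

*Step 3: one cell.* The cell associated with $[s,s']\times[t,t']$ has vertices

$$v_0=X(s,t),\quad v_1=X(s',t),\quad v_2=X(s',t'),\quad v_3=X(s,t').$$

Let $S_*$ be the sum of the weights of its four edges. Clearly $G(v_1,v_0)\le S_*$ and $G(v_3,v_0)\le S_*$. We claim that $G(v_2,v_0)\le2S_*$.

If $s=0$, then $v_0=v_3$ and the claim is immediate. Otherwise $\alpha=s/s'\in[1/2,1]$, and the coefficients $(\gamma_i)=(1,-\alpha,\alpha,-1)$ satisfy $\sum\gamma_i=0$ and $\sum\gamma_iv_i=0$. Since $G(x,y)=u(x)-A_y(x)$, we get

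$$\sum_{i,j}\gamma_i\gamma_jG(v_i,v_j)=0.$$

Negative coefficients occur only for edges and are at least $-1$. As $G\ge0$, this gives $\alpha G(v_2,v_0)\le S_*$, which proves the claim.

By convexity, $G(\cdot,v_0)\le2S_*+\varepsilon$ on the cell. There, (12) and (19) give

$$w(x)=w(v_0)+\Pi\nabla_1d(x,v_0)+O(S_*+\eta).$$

The first two terms have zero circulation. Thus the circulation around the cell is bounded by $O(S_*+\eta)$ times its perimeter.

Summing over the cells and using Step 2, we conclude that

$$\Big|\oint\langle w,dx\rangle\Big|\lesssim r\theta m(\theta Q+m\varepsilon)+rm\eta\lesssim rL\Big(\theta Q+\frac\eta\theta\Big)=2Lr\sqrt{\eta Q}.\qquad\square$$

We now apply (18) at every dyadic time scale of a Markov chain.

**Proposition 3.2** *Let $(Y_t)_{t\ge0}$ be a stationary continuous-time Markov chain on a finite subset of $V$, with jump rates $k(y,z)$ and drift $\beta(y)=\sum_zk(y,z)(z-y)$. Suppose that all jumps have length at most $\sqrt\eta$ and that, at every state $y$,*

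$$|\beta(y)|\le1,\qquad\sum_zk(y,z)|z-y|^2\le1.$$

*Then $\mathbb E\langle p(Y_0),\beta(Y_0)\rangle\lesssim L^2\sqrt\eta$.*

**Proof.** The process $Y_t-\int_0^t\beta(Y_s)\,ds$ is a martingale, so $|\mathbb E[Y_t-Y_0\mid Y_0]|\le t$. By stationarity,

$$\begin{aligned}\mathbb E|Y_t-Y_0|^2&=-2\,\mathbb E\langle Y_0,Y_t-Y_0\rangle\lesssim t,\\ \mathbb E\,G(Y_t,Y_0)&=\mathbb E\,G(Y_0,Y_0)-\mathbb E\langle p(Y_0),Y_t-Y_0\rangle\lesssim t+\varepsilon.\end{aligned}\tag{20}$$

Define

$$\Phi(t)=\mathbb E\Big[\int_0^t\langle P(Y_s,Y_0),\beta(Y_s)\rangle\,ds-I(Y_t,Y_0)\Big].$$

Choose the integer $J\ge0$ with $t_0=2^{-J}\in[\eta,2\eta)$. Then $J\lesssim L$.

*Step 1: the smallest scale.* Dynkin's formula and the convexity of $d(\cdot,Y_0)$ give

$$\mathbb E\int_0^{t_0}\langle g(Y_s,Y_0),\beta(Y_s)\rangle\,ds\le\mathbb E\,d(Y_{t_0},Y_0).$$

Together with (16), (17) and (20), this implies

$$\Phi(t_0)\lesssim t_0^2+\mathbb E\big[|Y_{t_0}-Y_0|\,(G(Y_{t_0},Y_0)+\eta)\big].\tag{21}$$

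For a fixed state $a$, let $F(x)=\exp\sqrt{1+|x-a|^2/t_0}$. We have $|\nabla F|\le F/\sqrt{t_0}$, and the operator norm of $\nabla^2F$ is at most $2F/t_0$. Along the segment of a jump, $F$ varies by a factor of at most $e$. Taylor's formula gives

$$\sum_zk(y,z)(F(z)-F(y))\le\Big(\frac1{\sqrt{t_0}}+\frac e{t_0}\Big)F(y)\le\frac4{t_0}F(y).$$

By Gronwall's lemma, $\mathbb E[F(Y_{t_0})\mid Y_0=a]\le e^5$. Hence the event $|Y_{t_0}-Y_0|>2L\sqrt{t_0}$ has probability $O(\varepsilon^2)$. Split the expectation in (21) according to this event. Using (20) and $G\lesssim1$ on $V\times V$, we obtain

$$\Phi(t_0)\lesssim t_0^2+Lt_0^{3/2}+\varepsilon^2\lesssim L\sqrt\eta\;t_0.\tag{22}$$

*Step 2: doubling the time.* Let $t\ge t_0$ and $(a,b,c)=(Y_0,Y_t,Y_{2t})$. By (15),

$$P(Y_s,a)=P(Y_s,b)+P(b,a)+O(\sqrt\varepsilon).$$

Use this for $s\in[t,2t]$. Stationarity and the martingale property yield

$$\Phi(2t)=2\Phi(t)+\mathbb E\big[I(b,a)+I(c,b)+\langle P(b,a),c-b\rangle-I(c,a)\big]+O(t\sqrt\varepsilon).$$

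For $r$ and $Q$ as in Proposition 3.1, (20) gives $\mathbb E[r\sqrt Q]\le(\mathbb Er^2\,\mathbb EQ)^{1/2}\lesssim t$. Therefore

$$\frac{\Phi(2t)}{2t}\le\frac{\Phi(t)}t+O(L\sqrt\eta).$$

Starting from (22) and doubling $J$ times, we get $\Phi(1)\lesssim L^2\sqrt\eta$.

*Step 3: the largest scale.* By (15) and (9),

$$I(Y_1,Y_0)\le u(Y_1)-u(Y_0)-\langle p(Y_0),Y_1-Y_0\rangle+O(\sqrt\varepsilon).$$

By (15) again,

$$\mathbb E\int_0^1\langle P(Y_s,Y_0),\beta(Y_s)\rangle\,ds=\mathbb E\langle p(Y_0),\beta(Y_0)\rangle-\mathbb E\langle p(Y_0),Y_1-Y_0\rangle+O(\sqrt\varepsilon).$$

Since $\mathbb Eu(Y_1)=\mathbb Eu(Y_0)$, it follows that $\mathbb E\langle p(Y_0),\beta(Y_0)\rangle\le\Phi(1)+O(\sqrt\varepsilon)$. □

We can now state the main theorem, in the original units.

**Theorem 3.1** *Let $d\in\mathcal D(C)$, let $K$ be nonempty, compact and convex, and let $\rho>0$ satisfy $K_\rho\subset C$. Let $H$ be $\varepsilon$-induced to $d$ on $K_\rho$, with $H\le M$ and $0<\varepsilon\le M$. There is a constant $\kappa$, depending only on $\operatorname{diam}K/\rho$, for which the following assertions hold.*

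*(a) There is a strictly convex $C^\infty$ function $h:\mathbb R^n\to\mathbb R$ such that*

$$\sup_{K\times K}|H-D_h|\le\kappa\sqrt{M\varepsilon}\,\log^{5/2}(eM/\varepsilon).$$

*(b) If $H(x,\cdot)$ is $\Lambda$-Lipschitz on $K_\rho$ for every $x\in K_\rho$, there is such a function $h$ with*

$$\sup_{K\times K}|H-D_h|\le\kappa\sqrt{(M+\Lambda\rho)\,\varepsilon}.$$

*In particular, these assertions apply to $H=d$ when $d$ is $\varepsilon$-self-proximal on $K_\rho$ and $d\le M$ there.*

**Remark 3.2** The bound in (a) involves neither $n$ nor any modulus of continuity of $d$, $\nabla_1d$ or $H$. It is an interior estimate: we claim no uniformity up to the boundary of $C$.

**Proof of Theorem 3.1.** We return to the normalization of Section 2. Let $\delta=\kappa_0L^2\sqrt\eta=\kappa_0L^{5/2}\sqrt\varepsilon$, where $\kappa_0\ge1$ will depend only on $\operatorname{diam}K$.

*Step 1: correction of $p$.* We claim that there is $\tilde p:V\to\mathbb R^n$ with $|\tilde p-p|\le\delta$ such that

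$$\sum_k\langle\tilde p(y_k),y_{k+1}-y_k\rangle\le0\tag{23}$$

for every closed chain in $V$ whose steps have length at most $\sqrt\eta$.

The product of the closed balls of center $p(y)$ and radius $\delta$ is compact, so it suffices to treat finitely many chains. By the finite-dimensional minimax theorem, it then suffices to show that each convex combination of their inequalities can be satisfied. Such a combination reads

$$\sum_{y,z}\pi(y,z)\langle\tilde p(y),z-y\rangle\le0,\tag{24}$$

where $\pi\ge0$ is finitely supported, has equal marginals, and vanishes when $|z-y|>\sqrt\eta$. We may discard its diagonal entries and suppose that $\pi\ne0$. Put

$$v(y)=\sum_z\pi(y,z)(z-y),\qquad\mu(y)=|v(y)|+\sum_z\pi(y,z)|z-y|^2,$$

and rescale $\pi$ so that $\sum_y\mu(y)=1$. Equality of the marginals gives

$$\sum_{y,z}\pi(y,z)|z-y|^2=-2\sum_y\langle y,v(y)\rangle,$$

so that $1\lesssim\sum_y|v(y)|$.

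On the support of $\mu$, consider the Markov chain with rates $\pi(y,z)/\mu(y)$. It has invariant law $\mu$ and drift $v/\mu$. Started from $\mu$, it satisfies the assumptions of Proposition 3.2. Thus

$$\sum_y\langle p(y),v(y)\rangle\lesssim L^2\sqrt\eta.$$

The minimum of the left side of (24) over the admissible $\tilde p$ is $\sum_y\langle p(y),v(y)\rangle-\delta\sum_y|v(y)|$. It is nonpositive when $\kappa_0$ is large enough, and the claim follows.

*Step 2: integration.* Applied to chains with two points, (23) shows that $s\mapsto\langle\tilde p(y+s(z-y)),z-y\rangle$ is nondecreasing on $[0,1]$ for all $y,z\in V$. Subdividing a step therefore cannot decrease the sum in (23). So (23) holds for all closed chains, which means that $\tilde p$ is cyclically monotone.

By Rockafellar's theorem [9, Theorem 24.8], a cyclically monotone map is contained in the subdifferential of a closed proper convex function. Call this function $h_1$. We replace it by the supremum of its supporting affine functions with slopes $\tilde p(y)$, $y\in V$. This leaves it unchanged on $V$ and makes it $O(1)$-Lipschitz on $\mathbb R^n$, since $\delta\lesssim1$. For $a,x\in V$, (9) gives

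$$h_1(x)-h_1(a)=\int_0^1\langle\tilde p(a+s(x-a)),x-a\rangle\,ds\le u(x)-u(a)+O(\delta).$$

Exchanging $a$ and $x$, and adding a constant to $h_1$, we obtain

$$|h_1-u|\lesssim\delta\ \text{ on }K_{1/2},\qquad|\nabla h_1-p|\lesssim\delta\ \text{ a.e. on }K_{1/2}.\tag{25}$$

*Step 3: smoothing.* Item 3 of Theorem 2.1 gives

$$|p(y)-p(z)|\lesssim\|H_y-H_z\|+\sqrt\varepsilon\qquad(y,z\in V).\tag{26}$$

By (7), the right side is $O(\sqrt\varepsilon)$ when $|y-z|\le\tau$. Convolve $h_1$ with a smooth probability density supported in the ball of radius $\min(\tau,\varepsilon,1/2)$ about $0$, and add $\varepsilon|\cdot|^2$. The resulting function $h$ is smooth and strictly convex. On $K$ it satisfies $|h-u|\lesssim\delta$ and $|\nabla h-p|\lesssim\delta$. Items 1 and 4 of Theorem 2.1 now give $|H-D_h|\lesssim\delta$ on $K\times K$. Undoing the normalization proves (a).

*Step 4: the Lipschitz case.* Let $\Lambda$ now denote the normalized Lipschitz constant, and put $t=\frac12\sqrt{\varepsilon/(1+\Lambda)}$. Let $u$ be differentiable at $y\in K_{1/2}$, and let $z=y+t\xi$ with $|\xi|=1$. Then $z\in V$, and

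$$t\langle\nabla u(y),\xi\rangle\le u(z)-u(y)\le t\langle p(z),\xi\rangle+\varepsilon.$$

Together with (26), this yields

$$|\nabla u(y)-p(y)|\lesssim\frac\varepsilon t+\Lambda t+\sqrt\varepsilon\lesssim\sqrt{(1+\Lambda)\varepsilon}.$$

Thus (25) holds with $h_1=u$ and $\delta=\sqrt{(1+\Lambda)\varepsilon}$. Step 3 then proves (b). □

The exact case needs only the first estimates of Section 2. With $\omega=0$, the next corollary gives the Bregman representations of [2, Corollary 3.1 and Theorem 3.2] without their regularity assumptions.

**Corollary 3.1** *Let $d\in\mathcal D(C)$, and let $H:C\times C\to\mathbb R_+$ vanish on the diagonal. Suppose that (3) holds on $C$ with $\varepsilon$ replaced by $\omega(|a-b|)$, where $\omega\ge0$ and $\omega(t)=o(t)$ as $t\downarrow0$. Then, for any $y_0\in C$, the function $h=H(\cdot,y_0)$ is convex and $C^1$ on $C$, and $H=D_h$ on $C\times C$. If $H=d$, the equality holds on $\mathbb R^n\times C$.*

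**Proof.** Fix distinct $a,b\in C$ and a compact convex $K\subset C$ containing both in its interior. The proofs of (6) and (8) do not use the bound $M$, and they use (3) only for consecutive points of the chain. So (8) holds with $\varepsilon=o(1/m)$. Letting $m\to\infty$ shows that $H_a-H_b$ is affine on $K$. As $K$ is arbitrary, it is affine on $C$.

We conclude as in the representation of proper scoring rules [10]. The function $h-H_y$ is an affine minorant of $h$ that touches it at $y$. Hence $h$ is convex, and the slope of $h-H_y$ is a subgradient of $h$ at $y$. By (6), $\|H_y-H_z\|\to0$ as $z\to y$, so this slope is continuous in $y$. A convex function with a continuous selection of subgradients on an open set is $C^1$. Thus $H=D_h$.

If $H=d$, then $d(\cdot,y)$ and $D_h(\cdot,y)$ are closed proper convex functions. They agree on $C$, which is the interior of both domains, and so they agree everywhere [9, Corollary 7.3.4]. □

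It remains to show that the exponent $1/2$ in Theorem 3.1 is optimal. The same example shows that $o(t)$ cannot be replaced by $O(t)$ in Corollary 3.1.

**Proposition 3.3** *Let $n\ge1$, let $C=(0,1)^n$, and let $K\subset C$ be a closed ball of positive radius. There are a constant $B>0$ and, for all small $s>0$, proximal distances $d_s\in\mathcal D(C)$ with the following properties.*

1. *The $d_s$ are $C^\infty$ on $C\times C$. On compact sets, they and each of their derivatives are bounded uniformly in $s$.*
2. *With $d=H=d_s$, inequality (3) holds on all of $C$ with $\varepsilon=B^2s^2/8$. It also holds with $\varepsilon$ replaced by $Bs|a-b|$.*
3. *$\sup_{K\times K}|d_s-D_h|\ge s/4$ for every Bregman distance $D_h$ defined on $K\times K$.*

**Proof.** Let $h_0(x)=\sum_i\big(x_i\log x_i+(1-x_i)\log(1-x_i)\big)$ on $\overline C$, and $h_0=+\infty$ elsewhere. Its Hessian on $C$ is at least $4$ times the identity, so $D_{h_0}(b,a)\ge2|b-a|^2$. Choose smooth functions $\phi,\psi$ with disjoint compact supports in the interior of $K$, such that $\phi=1$ at the center $\bar x$ of $K$ and $\psi=1$ somewhere. Set

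$$d_s(x,y)=D_{h_0}(x,y)+s\,\phi(x)\psi(y)\quad\text{for }y\in C,$$

and $d_s(x,y)=+\infty$ for $y\notin C$.

For small $s$, every $d_s(\cdot,y)$ with $y\in C$ is convex. It coincides with $D_{h_0}(\cdot,y)$ near $y$ and outside $K$. Hence it is nonnegative, $d_s\in\mathcal D(C)$, and item 1 holds.

By (13) and the relation $\psi\nabla\phi=0$,

$$\begin{aligned}&d_s(c,a)-d_s(c,b)-\langle c-b,\nabla_1d_s(b,a)\rangle\\&\qquad=D_{h_0}(b,a)+s\big(\psi(a)-\psi(b)\big)\big(\phi(c)-\langle c-b,\nabla\phi(b)\rangle\big)\\&\qquad\ge2|a-b|^2-Bs|a-b|,\end{aligned}$$

where $B$ is independent of $s$ and of $a,b,c\in C$. This proves item 2.

Finally, let $x^+,x^-$ be opposite boundary points of $K$, and choose $y,y'\in K$ with $\psi(y)=1$ and $\psi(y')=0$. For $F:K\times K\to\mathbb R$, put $R_F=F(\cdot,y)-F(\cdot,y')$. The linear functional

$$F\longmapsto2R_F(\bar x)-R_F(x^+)-R_F(x^-)$$

is bounded by $8\sup|F|$. It vanishes on every Bregman distance, since $R_F$ is then affine, and it equals $2s$ on $d_s$. This proves item 3. □
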